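# A Short Proof of the Regret and Sparsity Bounds for Online Sparse Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit *Online Sparse Kernel Learning* (OSKL), the algorithm of Zhang, Yi, Jin, Lin and He (2013) that keeps a training example with probability proportional to the magnitude of its loss derivative. Their main theorem controls both the regret and the number of support vectors with high probability. We derive both bounds from one elementary inequality for weighted coin flips. The key step is to weight each coin by the change it would cause, after projection, in the squared distance to the comparator, so that the weighted sum telescopes. The proof needs no Bernstein inequality, peeling or case analysis, and it gives smaller bounds under fewer assumptions.

## 1. Introduction

A kernel classifier is stored and evaluated through its support vectors, so their number determines its cost. An online learner that takes a gradient step on every example may add a support vector in every round. OSKL (Zhang et al., 2013) flips a biased coin to decide whether to take the step. When the derivative of the loss is dominated by the loss itself, Theorem 1 of that paper bounds the cumulative loss and the number of support vectors in terms of the loss of the best classifier in a ball.

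The original proof splits the regret into a telescoping term, a multiple of the number of updates, and a sampling error. The last two are handled by Bernstein's inequality for martingales. Their variances are random, so the range of the variance is peeled into dyadic pieces, and very small variances are treated as a separate case. The resulting square roots are then linearized and absorbed into the loss.

In this paper, we avoid the split. A coin either leaves the classifier in place or moves it to a point known before the flip. The change in squared distance to the comparator is therefore exactly the coin times a known weight, and one exponential moment gives the regret bound. This has three benefits.

- The probabilistic part uses only $1+x\le e^x$ and Markov's inequality. There is no sampling error to estimate, and the regret bound does not rely on the sparsity bound.
- Three of the four additive terms in the original regret bound disappear, as do the $\ln\ln T$ term and the lower bound on $T$.
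- A few more lines cover adaptively chosen examples together with a comparator chosen in hindsight, which the original argument does not treat.

## 2. Related Work

We describe the closest results and the sources of the ideas we use.

**Online Sparse Kernel Learning** The algorithm, the assumptions and the theorem are due to Zhang et al. (2013), whose peeling argument follows Bartlett et al. (2005). Li & Liao (2024) use the same assumptions on the loss for kernel selection under a memory constraint, with a different algorithm. We know of no later proof of the OSKL theorem itself.

**Concentration without Peeling** Our Lemma 1 is the classical Chernoff computation for dependent coins; see Freedman (1973), or Lemma A.2 of Foster & Rakhlin (2023) for a general form. It is also well known that peeling can often be replaced by a fixed-parameter form of Freedman's inequality (Beygelzimer et al., 2011). That substitution would already remove the case analysis and the $\ln\ln T$ term from the original proof. It would keep the three-way split, the variance estimates and the use of the sparsity bound inside the regret bound. Our choice of weights removes these steps too.

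**Exponential Potentials** Exponentiating a quantity with negative drift is a standard method (Hajek, 1982), applied to stochastic approximation by Law et al. (2022). The closest argument to ours is that of Liu et al. (2023). They bound the moment generating function of a weighted sum of function gaps and distance increments for mirror descent with sub-Gaussian noise. Here the noise must instead be charged to the current loss, which the two-point distribution of the update lets us do directly. Inequality (6) below is the usual gradient descent estimate (Zinkevich, 2003).

**Comparators Chosen in Hindsight** Using an auxiliary descent sequence to handle all comparators at once is an idea of Nemirovski et al. (2009), whose sequence is driven by the noise. The sequence in Section 4.2 is driven by the exact gradients and looks one step ahead, as in the be-the-leader argument (Kalai & Vempala, 2005).

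## 3. Online Sparse Kernel Learning (OSKL) and Its Guarantees

We begin with the setting of Zhang et al. (2013). Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Its reproducing kernel Hilbert space $\mathcal H_\kappa$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $R>0$, write $\mathcal B=\{f\in\mathcal H_\kappa:\|f\|\le R\}$, and let $\pi_{\mathcal B}$ be the projection onto $\mathcal B$.

The loss $\ell(y,z)$ is non-negative, and convex and differentiable in $z$, with derivative $\ell'(y,z)$. On the domain of predicted values it satisfies

$$\mathbf{A1}\quad|\ell'(y,z)|\le G_1,\qquad\qquad\mathbf{A2}\quad|\ell'(y,z)|\le L\,\ell(y,z).$$

We abbreviate $\ell_t(f)=\ell(y_t,f(\mathbf x_t))$.

---

**Algorithm 1** OSKL (Zhang et al., 2013)

**Input:** $\eta>0$, $R>0$ and $G\ge G_1$

Start from $f_1=0$. For $t=1,\dots,T$:

1. Observe $(\mathbf x_t,y_t)$. Put $\ell'_t=\ell'(y_t,f_t(\mathbf x_t))$ and $v_t=\eta G\,\mathrm{sgn}(\ell'_t)\,\kappa(\mathbf x_t,\cdot)$.
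2. Flip a fresh coin $Z_t\in\{0,1\}$ that equals $1$ with probability $p_t=|\ell'_t|/G$.
3. Set $f_{t+1}=\pi_{\mathcal B}[f_t-Z_tv_t]$.

**Output:** $\hat f=\frac1T\sum_{t=1}^Tf_t$

---

Projection onto $\mathcal B$ only rescales a function, so $\hat f$ has at most $\sum_{t=1}^TZ_t$ support vectors. The following is the main theorem of Zhang et al. (2013), in a sharper form.

**Theorem 1.** *Suppose **A1** and **A2** hold, $\gamma,\delta\in(0,1)$, and $\eta\le\gamma/(LG)$. Run Algorithm 1 on any sequence of $T$ examples. With probability at least $1-2\delta$, simultaneously for all $f_*\in\mathcal B$,*

$$\sum_{t=1}^T\ell_t(f_t)\le\frac1{1-\gamma}\sum_{t=1}^T\ell_t(f_*)+\frac{R^2}{(1-\gamma)\eta}\left(\frac12+8\ln\frac1\delta\right),\tag{1}$$

*and*

$$\sum_{t=1}^TZ_t\le\frac{3L}{2G}\sum_{t=1}^T\ell_t(f_t)+\frac32\ln\frac1\delta.\tag{2}$$

**Remark 1** The original statement also assumes $T\ge18/[G\ln(1/\delta)]$. Its leading terms are the same, and its additive terms in (1) and (2) are, respectively,

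$$\left(\frac{\eta G^2}{1-\gamma}+\frac{R^2}{(1-\gamma)\eta}+\frac{RG}{1-\gamma}+R\right)c\qquad\text{and}\qquad c,$$

where

$$c=\max\left\{2\sqrt{G_1},\ \frac12+16\ln\frac m\delta,\ \frac83\ln\frac m\delta+\frac{19}{18}\ln\frac1\delta\right\},\qquad m=\lceil\log_2(G_1T^2)\rceil.$$

The integer $m$ is at least $1$ whenever $c$ is defined, so $c\ge\frac12+16\ln\frac1\delta$. Hence Theorem 1 implies the original statement, constants included.

The original proof applies concentration to one $f_*$ at a time. This suffices when the examples are fixed. If they react to the coins, however, the best comparator is itself random. The next result covers that stronger reading of the theorem.

**Theorem 2.** *If each example may depend on the earlier coins, Theorem 1 remains true with $\frac52+10\ln\frac1\delta$ in place of $\frac12+8\ln\frac1\delta$ in (1).*

**Remark 2** This is again within the original constants. The claim is vacuous for $\delta\ge\frac12$. For $\delta<\frac12$ we have $\ln\frac1\delta>\frac13$, and so $\frac52+10\ln\frac1\delta\le\frac12+16\ln\frac1\delta\le c$.

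## 4. Analysis

Section 4.1 is the complete proof of Theorem 1, and Section 4.2 adds what is needed for Theorem 2. All sums run over $t=1,\dots,T$.

Let $\mathcal F_t$ be the history just before $Z_t$ is drawn, including $(\mathbf x_t,y_t)$. A sequence is *predictable* if its $t$-th term is $\mathcal F_t$-measurable. Let $\nabla_t=\ell'_t\,\kappa(\mathbf x_t,\cdot)$ be the gradient of $\ell_t$ at $f_t$. The definitions, **A2** and $\eta LG\le\gamma$ give

$$\|v_t\|\le\eta G,\qquad p_tv_t=\eta\nabla_t,\qquad\eta G^2p_t\le\gamma\,\ell_t(f_t).\tag{3}$$

### 4.1. Bounds When the Examples Are Fixed

Both bounds come from the following inequality.

**Lemma 1.** *For any predictable real weights $a_1,\dots,a_T$, with probability at least $1-\delta$,*

$$\sum_ta_tZ_t\le\sum_tp_t(e^{a_t}-1)+\ln\frac1\delta.$$

*Proof.* Put $b_t=p_t(e^{a_t}-1)$. Then $\mathrm E[e^{a_tZ_t-b_t}\mid\mathcal F_t]=(1+b_t)e^{-b_t}\le1$. Successive conditioning gives $\mathrm E\exp\sum_t(a_tZ_t-b_t)\le1$, and Markov's inequality finishes the proof. ∎

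For the number of support vectors, take $a_t=\ln2$. Since $1/\ln2<3/2$ and $p_t\le L\,\ell_t(f_t)/G$, inequality (2) holds with probability at least $1-\delta$.

For the regret, we take the weights to be increments of squared distance. Theorem 1 needs only the case $h_t=f_*$ of the next lemma.

**Lemma 2.** *For any predictable $h_1,\dots,h_T\in\mathcal B$, with probability at least $1-\delta$,*

$$\sum_t\langle\nabla_t,f_t-h_t\rangle\le\sum_t\frac{\|f_t-h_t\|^2-\|f_{t+1}-h_t\|^2}{2\eta}+\frac{4\gamma}5\sum_t\ell_t(f_t)+\frac{8R^2}\eta\ln\frac1\delta.\tag{4}$$

*Proof.* Let $f_t^+=\pi_{\mathcal B}[f_t-v_t]$, and define the predictable weight

$$a_t=\frac{\|f_t^+-h_t\|^2-\|f_t-h_t\|^2}{16R^2}.$$

The next iterate is $f_t^+$ if $Z_t=1$ and $f_t$ otherwise, so

$$16R^2a_tZ_t=\|f_{t+1}-h_t\|^2-\|f_t-h_t\|^2.\tag{5}$$

Projection does not increase the distance to a point of $\mathcal B$. Hence $\|f_t^+-f_t\|\le\eta G$ and

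$$16R^2a_t\le\|f_t-v_t-h_t\|^2-\|f_t-h_t\|^2\le-2\langle v_t,f_t-h_t\rangle+\eta^2G^2.\tag{6}$$

The two distances in the definition of $a_t$ lie in $[0,2R]$ and differ by at most $\eta G$. Their squares therefore differ by at most $\min\{4R^2,4R\eta G\}$, which gives

$$|a_t|\le\tfrac14,\qquad16R^2a_t^2\le\eta^2G^2.\tag{7}$$

For $|a|\le\frac14$, the exponential series gives $e^a-1\le a+\frac12a^2+\frac14|a|^3\le a+\frac35a^2$. By (6), (7) and then (3),

$$\begin{aligned}16R^2p_t(e^{a_t}-1)&\le p_t\left(-2\langle v_t,f_t-h_t\rangle+\tfrac85\eta^2G^2\right)\\&\le2\eta\left(-\langle\nabla_t,f_t-h_t\rangle+\tfrac45\gamma\,\ell_t(f_t)\right).\end{aligned}$$

Multiply the inequality of Lemma 1 by $16R^2$, substitute (5) on the left and this bound on the right, and divide by $2\eta$. Rearranging gives (4). ∎

Now fix $f_*\in\mathcal B$ and take $h_t=f_*$. By convexity, the left side of (4) is at least $\sum_t[\ell_t(f_t)-\ell_t(f_*)]$. The first sum on the right telescopes to at most $R^2/(2\eta)$, because $f_1=0$. As the loss is non-negative, with probability at least $1-\delta$,

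$$(1-\gamma)\sum_t\ell_t(f_t)\le\sum_t\ell_t(f_*)+\frac{R^2}{2\eta}+\frac{8R^2}\eta\ln\frac1\delta,$$

which is (1).

To obtain (1) for all comparators at once, choose $f_*$ to minimize $\sum_t\ell_t$ over $\mathcal B$. A minimizer exists because this continuous function depends only on the component of its argument in the finite-dimensional span of the $\kappa(\mathbf x_t,\cdot)$. It does not depend on the coins. A union bound with (2) proves Theorem 1. ∎

### 4.2. Bounds When the Examples Are Adaptive

Only the last paragraph above used that the examples are fixed. In particular, (2) and Lemma 2 remain valid. We apply Lemma 2 to the sequence

$$h_0=0,\qquad h_t=\pi_{\mathcal B}\left[h_{t-1}-\tfrac\eta5\nabla_t\right],$$

which is predictable because $\nabla_t$ is known before $Z_t$ is drawn. For every $u\in\mathcal B$, the projection satisfies $\langle h_{t-1}-\frac\eta5\nabla_t-h_t,\,u-h_t\rangle\le0$. Thus

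$$\|u-h_t\|^2-\|u-h_{t-1}\|^2\le2\langle h_{t-1}-h_t,u-h_t\rangle\le\tfrac{2\eta}5\langle\nabla_t,u-h_t\rangle.\tag{8}$$

Let $S$ be the left side of (4). Shifting the index, with $f_1=h_0$, and using (8) with $u=f_t$, we get

$$\sum_t\frac{\|f_t-h_t\|^2-\|f_{t+1}-h_t\|^2}{2\eta}\le\sum_t\frac{\|f_t-h_t\|^2-\|f_t-h_{t-1}\|^2}{2\eta}\le\frac S5.$$

So (4) implies that, with probability at least $1-\delta$,

$$\sum_t\langle\nabla_t,f_t-h_t\rangle\le\gamma\sum_t\ell_t(f_t)+\frac{10R^2}\eta\ln\frac1\delta.\tag{9}$$

This event does not involve $f_*$. On every outcome and for every $f_*\in\mathcal B$, summing (8) with $u=f_*$ gives

$$\sum_t\langle\nabla_t,h_t-f_*\rangle\le\frac{5R^2}{2\eta}.\tag{10}$$

Add (9) and (10), and use $\ell_t(f_t)-\ell_t(f_*)\le\langle\nabla_t,f_t-f_*\rangle$. This yields (1) with the constant $\frac52+10\ln\frac1\delta$, for all $f_*\in\mathcal B$ at once. A union bound with (2) proves Theorem 2. ∎

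## 5. Conclusion

The two guarantees of OSKL follow from one inequality for coin flips. Constant weights count the support vectors, and increments of squared distance bound the regret. Measuring those increments after the projection keeps them bounded for every step size, which is why the terms $\eta G^2$ and $RG$ do not appear. The algorithm is unchanged, so we refer to Zhang et al. (2013) for experiments and for their separate example showing that the sparsity bound is nearly tight.

## References

Bartlett, P.L., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Ann. Stat.*, 33(4):1497–1537, 2005.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R.E. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Foster, D.J. and Rakhlin, A. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

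Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1(6):910–925, 1973.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14(3):502–525, 1982.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

Law, K., Walton, N., and Yang, S. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.

Li, J. and Liao, S. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

Liu, Z., Nguyen, T.D., Nguyen, T.H., Ene, A., and Nguyen, H.L. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4):1574–1609, 2009.

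Zhang, L., Yi, J., Jin, R., Lin, M., and He, X. Online kernel learning with a near optimal sparsity bound. In *ICML*, 2013.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
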